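# Ladder: 1-bit Ring All-Reduce with Order-Optimal Error-Feedback Residual for Bounded Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

The 1-bit optimizer Birder keeps each worker's update in $[-1,1]^d$ and applies error feedback. Its *residual*, the cumulative difference between the average update and the applied update, is therefore bounded by a constant in every coordinate. This guarantee relies on *All-to-All* communication. We ask what residual is possible when the bits must instead travel around a ring of $n$ workers.

We give a protocol, Ladder, that sends one bit per coordinate per hop. With shared randomness and applied updates of size $\pm2$, its root-mean-square residual is bounded by a constant for all $n$ and all times.

The worst residual over $d$ coordinates and $T$ steps behaves differently. Let $\delta\le1/3$ be the failure probability and $M=\min\{n,\ln(dT/\delta)\}$. Once $M$ exceeds a universal constant, the optimal worst residual is $\Theta(\min\{T,\log M\})$. Ladder attains it with a suitable window length. The lower bound covers every randomized ring protocol with the same fixed bit budget, including protocols that interact and code across coordinates.

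Finally, if applied updates must stay in $[-1,1]^d$, then for large $n$ adaptive inputs eventually force residual $\Omega(\log n)$ in half of the coordinates.

## 1 Introduction

Data-parallel training averages the workers' updates at every step, and compressing them to one bit per coordinate greatly reduces the traffic. Error feedback [11, 12] compensates for the lost precision by adding each rounding error to a later update.

Birder, due to Peng et al. [10], is a particularly clean instance. Worker $i$ divides a moving average of its gradients by the same moving average of their absolute values, so its update $v_t^{(i)}$ lies in $[-1,1]^d$. Let $\bar v_t$ be the average of these updates and $\bar u_t$ the update actually applied. With step size $\alpha$, the model satisfies

$$x_{t+1}=x_1-\alpha\sum_{s\le t}\bar v_s+\alpha e_t,\qquad e_t:=\sum_{s\le t}(\bar v_s-\bar u_s).\tag{1}$$

We call $e_t$ the **residual**. It is the quantity that error-feedback analyses need to control. For Birder, $\|e_t\|_\infty\le4$ at all times and for any number of workers (Lemma 1).

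To achieve this, Birder gathers all workers' bits for a coordinate in one place using *All-to-All*. Its authors explain that one-bit data cannot be aggregated directly by *All-Reduce*, and they identify *All-to-All* as a limit on scaling. This raises a question: **can a one-bit ring keep Birder's bounded residual?**

The existing ways of using a ring do not answer it.

(i) Marsit [14] combines signs without bias, and periodically synchronizes at full precision to remove the accumulated error.

(ii) Methods such as DynamiQ [6] recompress partial sums at each hop. Their error estimates grow with the number of hops.

(iii) One can spread an exact integer sum over about $\log n$ steps. This folklore method has residual $O(\log n)$.

The closest lower bounds concern counting in streams. Nelson and Yu [9] found the $\log\log(1/\delta)$ cost of confidence for a single one-pass counter. Aden-Ali et al. [1] proved a one-pass direct sum for relative error $O(1/\log\log(1/\delta))$. Wang [13] proved an $\Omega(d\log n)$ bound for $d\le n/3$ deterministic one-pass counters with additive error $n/3$. Braverman et al. [2, 3] treat randomized algorithms, including multi-pass ones, at additive error of order $\sqrt n$. Our question requires a bound that handles error proportional to $n$, randomization, interaction and arbitrary $d$ together.

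Our **contributions**, all for updates in $[-1,1]^d$, are as follows.

- We give a one-bit ring protocol, using shared randomness and outputs $\pm2$, whose **mean-square residual is bounded independently of the number of workers and of time** (Section 2 and Theorem 1).
- We determine the **optimal worst residual up to universal constants**, jointly in $n,d,T,\delta$ and the bit budget $b$, whenever $\delta\le1/3$ and $\log M$ is a large enough multiple of $b$ (Theorem 2).
- We show that **Birder's output range $[-1,1]$ rules out a mean-square bound independent of $n$** against adaptive inputs (Theorem 3).
- We derive both lower bounds from a **one-step bound for interactive protocols** (Section 4). It implies that averaging to a small constant accuracy in the maximum norm costs $\Theta(d\log\min\{n,\log d\})$ bits per link for large $n$ and $d$, even at success probability $2/3$. A star needs only $O(d)$.

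The results are theoretical and the constants are not optimized.

## 2 One-Bit Ring Protocol Ladder

Ladder treats coordinates separately, so we describe one coordinate. The worker side is that of Birder:

$$u_t^{(i)}=\mathcal Q\big(v_t^{(i)}+e_{t-1}^{(i)}\big),\qquad e_t^{(i)}=e_{t-1}^{(i)}+v_t^{(i)}-u_t^{(i)},\qquad e_0^{(i)}=0.\tag{2}$$

For $|z|\le1$, $\mathcal Q(z)\in\{\pm1\}$ has mean $z$. For $|z|>1$ we set $\mathcal Q(z)=\operatorname{sign}z$. Throughout, $\operatorname{sign}0=1$.

In each step, a reduce pass visits the workers in ring order and ends at the coordinate's *owner*. It carries $b$ bits per hop, and $b=1$ is the one-bit protocol. The owner then circulates one output bit. Its task is to follow

$$S_t=\frac1n\sum_{i=1}^n\sum_{s\le t}u_s^{(i)}.$$

**Levels.** Fix an integer $\Lambda\ge1$ with $b\Lambda\ge8$. For $k\ge1$ put

$$w_k=\Lambda4^k,\qquad B_k=b\Lambda2^k,\qquad s_k=\lfloor(2^{B_k}-1)/w_k\rfloor,$$

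and let $K$ be the least $k$ with $s_k\ge n$. Level $k\le K$ divides time into consecutive *windows* of $w_k$ steps. It uses the reduce passes of the steps $t\equiv2^{k-1}\pmod{2^k}$. Different levels use different steps, and level $k$ has $B_k$ bits per window.

**Window estimates.** When a level-$k$ window $W$ closes, worker $i$ knows $N_W^{(i)}=\#\{t\in W:u_t^{(i)}=1\}$. If $k<K$, draw $s_k$ workers uniformly with replacement, and let $\nu_i$ be the multiplicity of worker $i$. If $k=K$, put $\nu_i=1$.

The integer $\sum_i\nu_iN_W^{(i)}$ is at most $s_kw_k<2^{B_k}$. The ring computes it during the next window, lowest digits first. Each worker adds its own digits and its stored carry to the incoming digits, forwards the result, and keeps the new carry. The owner obtains

$$\hat\Delta_W=2\,\frac{\sum_i\nu_iN_W^{(i)}}{\sum_i\nu_i}-w_k.$$

This estimates the increment $\Delta_W$ of $S$ over $W$, and it is exact at level $K$.

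**Combining the levels.** Put $\tau_k=w_k\max\{\lfloor t/w_k\rfloor-1,0\}$ for $k\le K$, and $\tau_{K+1}=0$. By step $t$, every level-$k$ window ending by $\tau_k$ has been delivered. The owner forms

$$\hat S_t=\sum_{k=1}^K\ \sum_{\substack{W\text{ of level }k\\W\subseteq(\tau_{k+1},\tau_k]}}\hat\Delta_W.\tag{3}$$

**Algorithm 1. Ladder (one coordinate)**

```
1: Input: bits per hop b, window parameter Λ
2: for t = 1, 2, ... do
3:     (Each worker) Quantize the local update by Eq. (2)
4:     (Ring) If step t belongs to a level k ≤ K, add and forward the
           next b digits for its latest closed window, if there is one
5:     (Owner) Form Ŝ_t by Eq. (3)
6:     (Owner) Set ū_t = 2·sign(Ŝ_t − (ū_1 + ... + ū_{t−1}))
7:     (Ring) Circulate the sign of ū_t
8:     (Each worker) Set x_{t+1} = x_t − α·ū_t
9: end for
```

Two features keep the residual small.

- **Old sampling errors disappear.** Each estimate is replaced by a better one and finally by an exact sum.
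- **The remaining errors are summable.** Window lengths grow geometrically with the level, while sample sizes grow doubly exponentially.

**Remark.** Serial addition is classical, and line 6 is a first-order sigma-delta rule [4]. The hierarchy of estimators is in the spirit of multilevel Monte Carlo [5]. The closest protocol is Marsit [14], which also combines random estimates with exact corrections. Ladder adds the intermediate levels and fits the corrections inside the one-bit budget.

## 3 Theoretical Analysis

**Assumption 1.** [Bounded updates] *Every $v_t^{(i)}$ lies in $[-1,1]^d$.* An input is *oblivious* if it is fixed in advance, and *adaptive* if it may depend on the earlier steps.

**Assumption 2.** [Fresh shared samples] *The sample for a window is known to all workers and is independent of everything up to the end of that window.*

**Assumption 3.** [Ring budget] *Workers communicate only with their two neighbors. Message times and lengths are fixed in advance, and each link carries at most $(b+1)d$ bits per step in total, where $b\ge1$ is an integer. At the end of step $t$, worker $n$ outputs $\bar u_t\in\mathbb R^d$.*

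Assumption 3 allows unlimited memory, computation and shared randomness. It also allows any number of rounds in both directions, and messages that mix coordinates. Algorithm 1 satisfies it.

**Theorem 1.** *Under Assumptions 1 and 2, for adaptive inputs, Algorithm 1 satisfies*

$$\mathbb P\big(|e_t(c)|>8\Lambda+4+z\big)\le23\exp\big(-2^{\,b\Lambda-15}z^2\big)\tag{4}$$

*for all $n$, all $t$, every coordinate $c$ and all $z\ge0$. If $2^{b\Lambda}\ge n$, then $\|e_t\|_\infty\le8\Lambda+4$ surely. For $b=1$ and $\Lambda=8$,*

$$\sup_{n,t}\ \mathbb E\|e_t\|_2^2\le92^2\,d.$$

Birder's guarantee holds in all coordinates and at all times simultaneously. The next theorem gives the cost of that requirement on a ring. Let $D^*$ be the infimum of those $D$ for which some protocol under Assumption 3 satisfies

$$\mathbb P\Big(\max_{t\le T}\|e_t\|_\infty>D\Big)\le\delta$$

on every oblivious input under Assumption 1.

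**Theorem 2.** *There is a universal constant $C$ such that the following holds. Let $0<\delta\le1/3$ and $M=\min\{n,\ln(dT/\delta)\}$. If $\log_2M\ge Cb$, then*

$$\frac1C\min\Big\{T,\frac{\log_2M}b\Big\}\ \le\ D^*\ \le\ C\min\Big\{T,\frac{\log_2M}b\Big\}.\tag{5}$$

*Under Assumption 2, Algorithm 1 with $\Lambda=\lceil(\log_2M+17)/b\rceil$ attains the upper bound, even for adaptive inputs.*

In this range, interaction and coding across coordinates gain at most a constant factor. When $dT/\delta\ge e^n$, the same is true of sampling.

Ladder outputs $\pm2$ where Birder outputs $\pm1$. Some enlargement is necessary for the mean-square bound of Theorem 1.

**Theorem 3.** *There is a universal constant $C$ such that the following holds when $\log_2n\ge Cb$. For every protocol under Assumption 3 with outputs in $[-1,1]^d$, there is an adaptive input under Assumption 1 for which, almost surely, at least half of the coordinates satisfy $|e_t(c)|\ge(\log_2n)/(Cb)$ for all sufficiently large $t$.*

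## 4 Hierarchical-Majority Inputs

A single cut cannot prove these lower bounds, since one side can describe its average to constant accuracy in $O(d)$ bits. We use an input that fluctuates at every length scale along the ring.

Let $L\ge3$ be odd and $m=3^L$. Divide $\{1,\dots,m\}$ into three equal intervals, and repeat down to singletons. Call all these intervals *blocks*, with the full interval as the *root*. Give each non-root block $J$ an independent uniform sign vector $\xi_J\in\{\pm1\}^d$. Party $\ell$ receives the coordinatewise majority of the $L$ signs above it:

$$y_\ell=\operatorname{sign}\sum_{J\ni\ell}\xi_J\in\{\pm1\}^d.\tag{6}$$

The parties $0,1,\dots,m$ form a ring. Party $0$ has no input and outputs an estimate $\hat y$ of $\bar y=\frac1m\sum_\ell y_\ell$.

**Theorem 4.** *Let $\varepsilon=2^{-15}$. Every deterministic ring protocol with a fixed message schedule and at most $\varepsilon dL$ bits per link satisfies, on the input (6),*

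$$\mathbb P\big(\|\hat y-\bar y\|_\infty>\varepsilon\big)>\varepsilon\min\{1,\ d\,e^{-2m/\varepsilon}\}.\tag{7}$$

The proof assigns to each block a soft upper bound on its mean, given the messages at its ends and the signs above it. A very reliable protocol makes this bound nearly exact at the root. A martingale calculation then shows that the bounds follow the true means across scales. This reveals $\Omega(dL)$ bits in total, and a chain rule charges all the scales to a typical link.

The chain rule adapts the information costs of [2, 3] to inputs that are only conditionally independent. The factor $d$ in (7) comes from testing the protocol on some coordinates, a variant of the abort argument of Molinaro, Woodruff and Yaroslavtsev [8].

**Remark.** Take $T=1$ in Theorem 2. For a fixed accuracy $\eta<1/C$ and large $M=\min\{n,\ln(d/\delta)\}$, randomized averaging in the maximum norm needs $\Omega(d\log M)$ bits per link. This order is attained by rounding the inputs to accuracy $\eta/2$ and adding them exactly, over either all workers or a sample of size $O(\eta^{-2}\log(d/\delta))$.

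## 5 Conclusion

A one-bit ring can match Birder's constant residual in mean square, given shared randomness and an enlarged output range. It cannot match it in all coordinates and at all times. For large $M$ and $T\ge\log M$, the unavoidable residual has order $\log M$, where $M=\min\{n,\ln(dT/\delta)\}$, and Ladder attains it.

# Appendix

## A Theoretical Analysis for Algorithm 1

We work in one coordinate.

### A.1 Auxiliary Lemmas

**Lemma 1.** *The recursion (2) satisfies $|e_t^{(i)}|\le2$. Consequently, Birder's residual is at most $4$ in absolute value.*

**Proof.** By induction, $z=v_t^{(i)}+e_{t-1}^{(i)}$ lies in $[-3,3]$. If $|z|\le1$, then $|z-\mathcal Q(z)|\le2$. Otherwise $|z-\mathcal Q(z)|=|z|-1\le2$.

Birder's server applies the same recursion to the average of the $u_t^{(i)}$. Birder's residual is the server's error plus the average of the workers' errors. ∎

**Lemma 2.** *Let $E_t=S_t-\sum_{s\le t}\bar u_s$ and $\rho_t=|\hat S_t-S_t|$. Then*

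$$|E_t|\le2+\max_{0\le r<t}(\rho_{t-r}-r).$$

**Proof.** Put $z=S_t-\sum_{s<t}\bar u_s$, so that $|z|\le|E_{t-1}|+1$. If $|z|>\rho_t$, then $\bar u_t=2\operatorname{sign}z$, and

$$|E_t|=\big||z|-2\big|\le\max\{2,|E_{t-1}|-1\}.$$

Otherwise $|E_t|\le\rho_t+2$. In both cases $|E_t|\le\max\{\rho_t+2,|E_{t-1}|-1\}$. Iterate from $E_0=0$. ∎

**Lemma 3.** *Let $a=b\Lambda\ge8$. Then $\rho_t\le8\Lambda+|Z_t|$ for a random variable $Z_t$ with*

$$\mathbb P(|Z_t|>z)\le2\exp(-2^{a-15}z^2).$$

*If $2^a\ge n$, then $Z_t=0$.*

**Proof.** For $k\le K$, the number $\tau_k$ is the largest multiple of $w_k$ not exceeding $\max\{t-w_k,0\}$. Since $w_{k+1}=4w_k$, the windows in (3) partition $(0,\tau_1]$. Since $t-\tau_k<2w_k$, each level $k<K$ contributes at most seven windows, and $|S_t-S_{\tau_1}|\le8\Lambda$.

Let $Z_t=\sum_W(\hat\Delta_W-\Delta_W)$, summed over the windows in (3) of levels below $K$. Then $\rho_t\le8\Lambda+|Z_t|$.

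Condition on the history up to the end of a level-$k$ window $W$, with $k<K$. By Assumption 2, $\hat\Delta_W$ is an average of $s_k$ independent variables in $[-w_k,w_k]$ with mean $\Delta_W$. Hoeffding's lemma gives

$$\mathbb Ee^{\lambda(\hat\Delta_W-\Delta_W)}\le e^{\lambda^2\varsigma_W^2/2},\qquad\varsigma_W=w_k/\sqrt{s_k}.$$

Put $\varsigma=\sum_W\varsigma_W$. Hölder's inequality with exponents $\varsigma/\varsigma_W$ gives $\mathbb Ee^{\lambda Z_t}\le e^{\lambda^2\varsigma^2/2}$. This needs no independence between windows.

We have $w_k\le a4^k$ and $2^{B_k}\ge2w_k$, so $s_k\ge2^{B_k}/(2w_k)$. Therefore

$$\varsigma\le7\sqrt2\,a^{3/2}\sum_{k\ge1}8^k2^{-a2^{k-1}}\le82\,a^{3/2}2^{-a}\le2^{7-a/2}.$$

Here consecutive terms of the series have ratio at most $1/32$, and $a^{3/2}2^{-a/2}\le\sqrt2$ for $a\ge8$. The Chernoff bound gives the stated tail.

Finally, $s_1\ge2^{2a}/(8a)\ge2^a$. So $2^a\ge n$ implies $K=1$ and $Z_t=0$. ∎

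### A.2 Proof of Theorem 1

By (2), $e_t=E_t+\frac1n\sum_ie_t^{(i)}$. Lemmas 1–3 give

$$\mathbb P(|e_t|>8\Lambda+4+z)\le\sum_{r\ge0}2e^{-2^{a-15}(z+r)^2}\le2e^{-2^{a-15}z^2}\sum_{r\ge0}e^{-r^2/128}.$$

The last sum is at most $1+\sqrt{32\pi}<11.5$, which proves (4). If $2^a\ge n$, all $Z_t$ vanish and the bound $8\Lambda+4$ holds surely.

For $b=1$ and $\Lambda=8$,

$$\mathbb E(|e_t|-68)_+^2\le\int_0^\infty\min\{1,23e^{-y/128}\}\,dy=128(1+\ln23)<24^2.$$

Hence $\mathbb Ee_t^2\le92^2$ in each coordinate. ∎

## B Theoretical Analysis for the Lower Bounds

Fix a deterministic protocol for the input (6), with at most $B$ bits per link. Entropy $\mathrm H$ and mutual information $\mathrm I$ are in nats.

Let $\Pi_\ell$ be the full transcript between parties $\ell$ and $\ell+1$, with indices modulo $m+1$. Then $\mathrm H(\Pi_\ell)\le B$. The output is a function of $\Gamma=(\Pi_0,\Pi_m)$.

For a block $J$ we use the following notation.

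- $J^1,J^2,J^3$ are its children from left to right.
- $\Pi_J^-$ and $\Pi_J^+$ are the transcripts on its left and right boundary links.
- $A_J$ lists the signs of all non-root blocks containing $J$, including $J$ itself. We write $A_\ell=A_{\{\ell\}}$.
- $\bar y_J$ is the mean of the inputs in $J$.

Set

$$\mathcal G_J=(\Gamma,\Pi_J^-,\Pi_J^+,A_J),\qquad\mathcal H_J=(\mathcal G_{J^1},\mathcal G_{J^2},\mathcal G_{J^3}).$$

Note that $\mathcal H_J$ determines $\mathcal G_J$. The root has depth $0$. We will bound the following quantity from both sides:

$$\mathcal I_c=\sum_{j=1}^{L-1}3^{-j}\sum_{J\text{ of depth }j}\mathrm I\big(\xi_{J^2}(c);\mathcal G_J\big).$$

### B.1 Auxiliary Lemmas

**Lemma 4.** *Choose a set of links that includes $0$ and $m$. It cuts $\{1,\dots,m\}$ into arcs. Choose a family of non-root blocks that includes every non-root block not contained in one arc. Condition on the transcripts of the chosen links and the signs of the chosen blocks.*

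*Then the families of remaining signs in different arcs are independent. Each input and transcript within an arc is a function of that arc's family.*

**Proof.** This is the rectangle property of protocols [7]. Given the chosen signs, the remaining families are independent, and each determines the inputs of its own arc.

Fix candidate transcripts on the chosen links. By induction on rounds, they occur exactly when every arc, and party $0$, responds to the prescribed incoming messages with the prescribed outgoing messages. This is a separate condition on each family, so conditioning on it preserves independence. An arc's inputs and incoming messages determine its internal transcripts. ∎

Cut first at the ends of all three children of $J$, and then only at the ends of one child. Lemma 4 gives:

**(★)** *Given $\mathcal H_J$, the signs strictly below $J^1,J^2,J^3$ form three independent families. The family below $J^r$ has the same conditional law as it has given $\mathcal G_{J^r}$ alone.*

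**Lemma 5.** $\sum_c\mathcal I_c\le12B$.

**Proof.** Fix a block $J$ of depth between $1$ and $L-1$, and write $\zeta=\xi_{J^2}$. Its coordinates are independent, so

$$\sum_c\mathrm I(\zeta(c);\mathcal G_J)\le\mathrm I(\zeta;\mathcal G_J).$$

Take any $k\in J^1$ and $\ell\in J^3$. By Lemma 4 at link $\ell$, the transcript $\Pi_J^+$ is independent of $(\zeta,\Pi_J^-)$ given $(\Gamma,A_\ell,\Pi_\ell)$. Also, $A_\ell$ contains $A_J$ and is independent of $\zeta$. Hence

$$\mathrm I(\zeta;\mathcal G_J)\le\mathrm I(\zeta;\Gamma,\Pi_J^-,A_\ell,\Pi_\ell)=\underbrace{\mathrm I(\zeta;\Gamma,\Pi_J^-\mid A_\ell)}_{T_1}+\underbrace{\mathrm I(\zeta;\Pi_\ell\mid\Gamma,\Pi_J^-,A_\ell)}_{T_2}.\tag{8}$$

*The term $T_1$.* Let $R_J$ list the signs of all blocks contained in $J^2$ or $J^3$. It includes $\zeta$ and the part of $A_\ell$ outside $A_J$. Therefore

$$T_1\le\mathrm I(R_J;\Gamma,\Pi_J^-\mid A_J)\le\mathrm I(R_J;\Gamma,\Pi_J^-,A_k,\Pi_k)=\mathrm I(R_J;\Gamma,\Pi_k\mid A_k).\tag{9}$$

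The equality uses Lemma 4 at link $k$ and the independence of $R_J$ and $A_k$.

For fixed $k$, the lists $R_J$ with $k\in J^1$ are disjoint, and so are independent given $A_k$. The right sides of (9) for these blocks therefore sum to at most $\mathrm H(\Gamma,\Pi_k)\le3B$.

*The term $T_2$.* For fixed $\ell$, let $J_0\supset\dots\supset J_L$ be the blocks containing $\ell$. Put

$$\Phi_j=\mathrm H(\Pi_\ell\mid\Gamma,A_\ell,\Pi_{J_j}^-)\in[0,B].$$

Apply Lemma 4 at the left boundary of $J_{j+1}$. Given $(\Gamma,A_\ell,\Pi_{J_{j+1}}^-)$, the transcript $\Pi_\ell$ is independent of all signs and transcripts to the left of that boundary. These include $\Pi_{J_j}^-$, so $\Phi_j\ge\Phi_{j+1}$.

If $J=J_j$ and $\ell\in J^3$, they also include $\zeta$. Then

$$\mathrm H(\Pi_\ell\mid\Gamma,A_\ell,\Pi_J^-,\zeta)\ge\Phi_{j+1},$$

so $T_2\le\Phi_j-\Phi_{j+1}$. For fixed $\ell$, these terms sum to at most $B$.

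*Averaging.* Average (8) over $k\in J^1$ and $\ell\in J^3$, multiply by $3^{-j}$, and sum over $J$. Each pair $(J,k)$ or $(J,\ell)$ receives weight $3^{-j}3^{-(L-j-1)}=3/m$. The total is at most $3\cdot3B+3\cdot B$. ∎

For the next two lemmas, fix a coordinate $c$ and omit it from $\bar y_J$ and $\xi_J$. The conditioning variables still include all coordinates. Let $\theta=1/\varepsilon$, and define

$$U_J=\frac1{\theta|J|}\ln\mathbb E\big[e^{\theta|J|\bar y_J}\mid\mathcal G_J\big],\qquad\sigma_J=U_J-\bar y_J,\qquad\gamma_c=\mathbb E\sigma_{\rm root}+\varepsilon.$$

Then $|U_J|\le1$ and $|\sigma_J|\le2$. For a singleton, $\sigma_J=0$, because $A_J$ determines its input.

From now on, $J_0\supset\dots\supset J_L$ is the path to a uniformly random leaf, chosen independently of the signs.

**Lemma 6.** $\displaystyle\sum_{j=1}^L\mathbb E(\sigma_{J_j}-\sigma_{J_{j-1}})^2\le4\gamma_c$. *In particular, $\gamma_c\ge0$.*

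**Proof.** For a non-singleton block $J$, put

$$g_J=U_J-\frac13\sum_rU_{J^r}=\sigma_J-\frac13\sum_r\sigma_{J^r}.$$

By (★),

$$\mathbb E\big[e^{\theta|J|\bar y_J}\mid\mathcal H_J\big]=\prod_re^{\theta|J^r|U_{J^r}}=e^{\theta|J|(U_J-g_J)}.$$

Taking expectations given $\mathcal G_J$ yields $\mathbb E[e^{-\theta|J|g_J}\mid\mathcal G_J]=1$. Since $z_+\le e^z$, we get $\mathbb E(-g_J)_+\le1/(\theta|J|)$.

The sum $\sum_{j<L}\mathbb Eg_{J_j}$ telescopes to $\mathbb E\sigma_{\rm root}$. Also $\sum_{j<L}1/|J_j|\le1/2$. Using $|g|=g+2(-g)_+$, we obtain

$$\sum_{j<L}\mathbb E|g_{J_j}|\le\mathbb E\sigma_{\rm root}+\frac1\theta=\gamma_c.\tag{10}$$

Given all the signs and $J_j$, the mean of $\sigma_{J_{j+1}}$ is $\sigma_{J_j}-g_{J_j}$. Consequently

$$\mathbb E(\sigma_{J_{j+1}}-\sigma_{J_j})^2=\mathbb E\sigma_{J_{j+1}}^2-\mathbb E\sigma_{J_j}^2+2\,\mathbb E[\sigma_{J_j}g_{J_j}].$$

Sum over $j$, and use $\sigma_{J_L}=0$, $|\sigma_J|\le2$ and (10). ∎

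**Lemma 7.** $\displaystyle\mathcal I_c\ge\frac L{300}(1-1600\gamma_c)$.

**Proof.** We may assume $\gamma_c\le1/1600$.

If $\ell\notin J$, then $\mathbb E[\xi_Jy_\ell]=0$. If $\ell\in J$, this expectation is the probability that the other $L-1$ signs tie, namely

$$\kappa=2^{-(L-1)}\binom{L-1}{(L-1)/2}\ge\frac1{\sqrt{2(L-1)}}.$$

For $1\le j\le L-1$, let $\zeta_j$ be the sign of the middle child of $J_j$. Write $\nabla_jF=F_{J_j}-F_{J_{j-1}}$. That child occupies one third of $J_j$ and one ninth of $J_{j-1}$, so

$$\frac{2\kappa}9=\mathbb E[\zeta_j\nabla_j\bar y]=\mathbb E[\zeta_j\nabla_jU]-\mathbb E[\zeta_j\nabla_j\sigma].\tag{11}$$

Given the signs, $\bar y_{J_j}$ is a martingale bounded by $1$. Thus $\sum_j\mathbb E(\nabla_j\bar y)^2\le1$. Lemma 6 and the triangle inequality give

$$\Big(\sum_j\mathbb E(\nabla_jU)^2\Big)^{1/2}\le1+2\sqrt{\gamma_c}.$$

For a fixed path, $\nabla_jU$ is a function of $\mathcal H_{J_{j-1}}$. By (★), in $\mathbb E[\zeta_j\nabla_jU]$ we may replace $\zeta_j$ by $\mu_j=\mathbb E[\zeta_j\mid\mathcal G_{J_j}]$. Pinsker's inequality gives $\mathbb E\mu_j^2\le2\,\mathrm I(\zeta_j;\mathcal G_{J_j})$. Averaging over the path, $\sum_j\mathbb E\mu_j^2\le2\mathcal I_c$.

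Now sum (11) over $j$ and apply the Cauchy–Schwarz inequality to both terms:

$$\frac{\sqrt2}9\sqrt{L-1}\le\sqrt{2\mathcal I_c}\,(1+2\sqrt{\gamma_c})+2\sqrt{\gamma_c(L-1)}.$$

Since $2\sqrt{\gamma_c}\le1/20$, this gives $\sqrt{2\mathcal I_c}\ge\sqrt{L-1}/10$. Hence $\mathcal I_c\ge(L-1)/200\ge L/300$. ∎

### B.2 Proof of Theorem 4

We may clip $\hat y$ to $[-1,1]^d$. Call a coordinate *wrong* if its error exceeds $\varepsilon$, and let $F$ be the number of wrong coordinates. Suppose that

$$q:=\mathbb P(F\ge1)\le\varepsilon\min\{1,de^{-2\theta m}\}.$$

Choose a uniformly random test set $\mathcal T\subseteq\{1,\dots,d\}$, independently of the signs. Let $\Omega$ consist of $\mathcal T$ and all signs in the test coordinates. Given $\Omega$, we have a deterministic protocol for the input (6) on the other coordinates. Define $\gamma_c$ for this conditional protocol. Lemmas 5 and 7, averaged over $\Omega$, give

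$$12B\ge\frac L{300}\Big(\frac d2-1600\,\mathbb E\sum_{c\notin\mathcal T}\gamma_c\Big).\tag{12}$$

Let $\chi$ be the indicator that no test coordinate is wrong. It is a function of $(\Omega,\Gamma)$. For $c\notin\mathcal T$, put $p_c=\mathbb P(c\text{ is wrong}\mid\Omega,\Gamma)$. In coordinate $c$,

$$U_{\rm root}\le\frac1{\theta m}\ln\big(e^{\theta m(\hat y+\varepsilon)}+p_ce^{\theta m}\big)\le\hat y+\varepsilon+p_ce^{2\theta m},$$

and $\mathbb E[\bar y\mid\Omega,\Gamma]\ge\hat y-\varepsilon-2p_c$. We use these bounds when $\chi=1$, and $\sigma_{\rm root}\le2$ when $\chi=0$. This gives

$$\mathbb E[\sigma_{\rm root}\mid\Omega,\Gamma]\le2\varepsilon+2(1-\chi)+3\chi p_ce^{2\theta m}.$$

Given all the signs, the test set misses every wrong coordinate with probability $2^{-F}$. Therefore

$$\mathbb E\sum_{c\notin\mathcal T}\chi p_c=\mathbb E[F2^{-F}]\le\frac q2,\qquad\mathbb E\sum_{c\notin\mathcal T}(1-\chi)\le\frac{qd}2.$$

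Combining these estimates,

$$\mathbb E\sum_{c\notin\mathcal T}\gamma_c\le\frac d2(3\varepsilon+2q)+\frac32qe^{2\theta m}\le\frac d2\cdot8\varepsilon.$$

Since $1600\cdot8\varepsilon<1/2$, inequality (12) gives $B\ge dL/14400>\varepsilon dL$. This contradicts the bit budget. ∎

### B.3 Proof of Theorem 2

**Upper bound.** Take the stated $\Lambda$. If $M=n$, the sure bound of Theorem 1 applies. Otherwise

$$2^{b\Lambda-15}\ge4\ln(dT/\delta)\ge\ln(23dT/\delta).$$

Inequality (4) with $z=1$ and a union bound then give $\max_{t\le T}\|e_t\|_\infty\le8\Lambda+5$ with probability at least $1-\delta$. Here $\Lambda=O(b^{-1}\log M)$. The bound $\|e_t\|_\infty\le3T$ holds trivially for $t\le T$.

**Lower bound.** Suppose a protocol achieves $(D,\delta)$. Run an odd number $k_0$ of independent copies, and take the coordinatewise median of their cumulative outputs. The failure probability is at most

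$$(4\delta(1-\delta))^{k_0/2}\le4\delta(8/9)^{k_0/2-1}<\varepsilon\delta/2$$

for a universal $k_0$. Each link now carries at most $2k_0bd$ bits per step.

Let $L$ be the largest odd integer with $m=3^L\le\sqrt M$, and put

$$\tau=\min\Big\{T,\Big\lfloor\frac{\varepsilon L}{2k_0b}\Big\rfloor\Big\}.$$

For large enough $C$ we have $L\ge\frac14\log_2M$, $\tau\ge1$ and

$$2\tau e^{2m/\varepsilon}\le e^M\le dT/\delta.\tag{13}$$

Let $h=\lfloor(n-1)/m\rfloor$, so that $hm\ge n/2$. Group the first $hm$ workers into $m$ consecutive parties of size $h$. The other workers, including worker $n$, form party $0$ and receive zero updates.

Take $\lfloor T/\tau\rfloor\ge T/(2\tau)$ consecutive epochs of $\tau$ steps. In each epoch, draw a fresh input (6), and give $y_\ell$ to every worker of party $\ell$ at every step. This is a mixture of oblivious inputs, so the failure probability remains below $\varepsilon\delta/2$.

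Condition on the protocol's randomness and on all earlier epochs. The current epoch is then a deterministic protocol with at most $\varepsilon dL$ bits per link. Let its estimate be

$$\hat y=\frac n{\tau hm}\sum_{t\in\text{epoch}}\bar u_t.$$

The residual changes over the epoch by $\frac{\tau hm}n(\bar y-\hat y)$. By Theorem 4, some coordinate changes by more than $\varepsilon\tau/2$ with conditional probability at least

$$q_0=\varepsilon\min\{1,de^{-2m/\varepsilon}\}.$$

If $D\le\varepsilon\tau/4$, such a change is a failure. The total failure probability would then be at least

$$1-(1-q_0)^{\lfloor T/\tau\rfloor}\ge\frac12\min\{1,q_0\lfloor T/\tau\rfloor\}\ge\frac\varepsilon2\min\Big\{1,\frac{dT}{2\tau}e^{-2m/\varepsilon}\Big\}\ge\frac{\varepsilon\delta}2,$$

where the last step uses (13). This is a contradiction. Hence $D>\varepsilon\tau/4$, which gives (5). ∎

### B.4 Proof of Theorem 3

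Let $L$ be the largest odd integer with $m=3^L\le\sqrt n$. Use the parties of Section B.3, with epochs of length $\tau=\lfloor\varepsilon L/(4b)\rfloor$. For large enough $C$, we have $\tau\ge1$ and $\varepsilon\tau/4\ge(\log_2n)/(Cb)$.

At the start of each epoch, call a coordinate *frozen* if $|e_t(c)|>\varepsilon\tau/4$. In a frozen coordinate, give all $n$ workers the update $\operatorname{sign}e_t(c)$. The outputs lie in $[-1,1]$, so $|e_t(c)|$ can never decrease again. In the other $d'$ coordinates, use a fresh input (6) as in Section B.3.

While $d'>d/2$, each link carries at most $2bd\tau\le\varepsilon d'L$ bits per epoch. Condition on the past and on the protocol's randomness, and apply Theorem 4 to the unfrozen coordinates. With probability at least $\varepsilon e^{-2m/\varepsilon}$, one of them changes by more than $\varepsilon\tau/2$ and so becomes frozen.

This lower bound on the probability is the same in every epoch. Hence, almost surely, at least half of the coordinates are eventually frozen. ∎

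## C Discussion

The lower bounds have very large constants, so they describe growth rates and give no useful number for a present-day cluster. At such sizes Ladder has only one or two levels. We have not measured its running time.

The mean-square bound and the optimal uniform bound use different values of $\Lambda$. We do not claim that one protocol is optimal at every confidence level simultaneously.

Finally, the theorems concern the residual in (1) for arbitrary bounded updates. They do not use Birder's convergence theorem, and they are not lower bounds on optimization error. Updates with more structure, such as those from identically distributed workers, may admit smaller residuals.
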